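# Dual Encodings of Fixed-Arity Constraint Satisfaction Problems: Tight Bounds on the Search They Save

Claude

*Autonomous unpublished manuscript*

## Abstract

Arc consistency in the dual encoding of a non-binary Constraint Satisfaction Problem (CSP) prunes more than generalized arc consistency (GAC) in the original problem. We determine how much search this extra pruning can replace when arity and domain size are fixed. Search here means backtracking that maintains GAC, creates one branch per value and learns no nogoods, under any dynamic variable ordering. We show that there are CSPs with $n$ variables, $O(n\log n)$ constraints, arity six and a fixed large domain size that arc consistency refutes in the dual encoding, but on which search visits $2^{\Omega(n)}$ nodes. For every domain size $d\ge 2$ and every $\varepsilon>0$, a constant arity depending only on $\varepsilon$ raises the bound to $d^{(1-\varepsilon)n}$. For sufficiently large fixed arity, the worst case with $e$ constraints is $2^{\Theta(\min\{n,\,e/\log e\})}$. It follows that formulas with resolution refutations of constant width can require depth $(1-\varepsilon)n$ and tree-like size $2^{(1-\varepsilon)n}$.

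## 1. Introduction

A non-binary CSP can be solved as it stands or through a binary encoding. In the hidden variable encoding (Rossi, Petrie, & Dhar, 1990), arc consistency has exactly the strength of GAC. In the dual encoding (Dechter & Pearl, 1989), and in the double encoding that combines the two, it is stronger (Stergiou & Walsh, 1999). Samaras and Stergiou (2005) showed that the stronger propagation costs only a polynomial factor more per node. The other side of the comparison is how much search it can save.

Samaras and Stergiou describe the possible saving as exponential (their Proposition 5.2). Their example, taken from Bacchus, Chen, van Beek, and Walsh (2002), has growing domains, and the node count they give for it is $n^{\log n}$. Pebbling formulas give a much larger gap between local reasoning and backtracking, namely $2^{\Omega(n/\log n)}$ (Ben-Sasson, Impagliazzo, & Wigderson, 2004). This is still subexponential in $n$, and for pebbling formulas the logarithm cannot be removed. To our knowledge it has been open whether *any* fixed level of local consistency can replace $2^{\Omega(n)}$ search nodes over a fixed domain. In the language of proof complexity, the question is whether a constant-width resolution refutation guarantees a refutation of depth $o(n)$.

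We answer this question. Call a CSP *dually refutable* if arc consistency in its dual encoding empties a domain. Our contributions are the following.

- We show that dually refutable CSPs of arity six, over a fixed large domain, can require $2^{\Omega(n)}$ nodes of backtracking that maintains GAC (Theorem 4.1). The bound holds for every dynamic variable ordering, even if dual variables may be instantiated. Like our other lower bounds, it assumes one branch per value and no nogood learning.

- We show that for every domain size $d\ge2$, arity $O(\varepsilon^{-1}\log\varepsilon^{-1})$ suffices to force $d^{(1-\varepsilon)n}$ nodes (Theorem 4.2). Polynomial-time propagation can therefore replace almost exhaustive search. The case $d=2$ separates constant resolution width from depth $(1-\varepsilon)n$ (Corollary 4.1).

- We show that our $O(n\log n)$ constraints are necessary up to a constant factor. For sufficiently large fixed arity, the largest amount of search that a dually refutable CSP can require is $2^{\Theta(\min\{n,\,e/\log e\})}$ (Theorem 5.1).

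- We observe that two-way branching on dual variables refutes the same problems in $O(n\log n)$ nodes (Proposition 5.1). Samaras and Stergiou found little empirical benefit in branching on dual variables. In its two-way form, the worst-case benefit is nearly as large as possible.

The main new idea is a form of dynamic memory allocation. A pebbling argument needs $\Omega(n\log n)$ vertices to resist $n$ queries, so many vertices must share each variable. We let the assignment itself choose which variables represent which part of the graph. Variables that the solver has damaged can then be replaced, and every constraint needs only two additional variables to refer to the current choice.

Section 2 gives the background. Section 3 contains the main construction. In Section 4 we derive the lower bounds on search, and in Section 5 the upper bounds. Section 6 reviews related work, and Section 7 concludes.

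## 2. Background

In this section we fix the notation, describe the encodings and the search algorithms, and give a counting argument that we use twice.

### 2.1 Basic Definitions

A CSP has $n$ variables with domains of size at most $d$, and $e$ constraints of arity at most $k$. A constraint $c$ consists of a set of variables $vars(c)$ and a set of allowed tuples. A family of nonempty sets $A(x)$ of values, one per variable, is *GAC* if the following holds. For every constraint $c$, every $x\in vars(c)$ and every $a\in A(x)$, some allowed tuple of $c$ gives $x$ the value $a$ and takes all its values from the sets $A(\cdot)$. Enforcing GAC never removes a value of a GAC family contained in the current domains. Logarithms are to base 2.

### 2.2 Binary Encodings

Every encoding has a *dual variable* $v_c$ for each constraint $c$, whose domain is the set of allowed tuples of $c$. The *dual encoding* (DE) requires any two dual variables to agree on the original variables that they share. Arc consistency (AC) in the DE thus deletes a tuple of $c$ when some intersecting constraint has no remaining tuple that agrees with it.

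The *hidden variable encoding* (HVE) keeps the original variables and requires each dual variable to agree with them. AC in the HVE is equivalent to GAC (Stergiou & Walsh, 1999). The *double encoding* has both kinds of constraints, so it refutes a dually refutable CSP without search.

### 2.3 Search Algorithms

MGAC enforces GAC at each node. Unless a domain is empty, it then selects an unassigned variable and creates one child for each remaining value. MHAC does the same in the HVE, and may select original or dual variables. Instantiating $v_c$ assigns all of $vars(c)$.

For an insoluble CSP $P$, let $T(P)$ be the least number of nodes visited by MHAC over all dynamic variable orderings. MGAC is a special case of MHAC, so lower bounds on $T(P)$ apply to it.

**Definition 2.1** A *guide* of length $t$ is a rule that accompanies up to $t$ assignments to distinct, adaptively chosen variables. It maintains a GAC family of sets $A(x)$ that never grow. When $x$ is chosen, the guide *offers* a nonempty subset of $A(x)$. Any offered value $a$ may be assigned, and afterwards $A(x)=\{a\}$.

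**Proposition 2.1** Let $P$ be an insoluble CSP of arity at most $k$ with a guide of length $t$, where $k\le t\le n$. If the sizes of the first $t-k$ offers always have product at least $B$, then every search tree of MHAC for $P$ has at least $B$ leaves.

**Proof:** We walk down the tree at random. If a node branches on an unassigned original variable, we assign it a uniformly random offered value. If it branches on a dual variable $v_c$, we do this for each unassigned variable of $c$ in a fixed order.

The sets $A(x)$ are GAC and agree with the assignment, so they are contained in the current domains. Hence no domain is empty, and the chosen values are available. In the dual case the chosen tuple is allowed, because the sets are still GAC after it has been assigned. The walk therefore always moves to a child.

We stop once at least $t-k$ variables are assigned. No stopping node is an ancestor of another, and each is reached with probability at most $1/B$. □

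## 3. A Problem that Resists Linearly Many Queries

In this section we construct a Boolean CSP in which a violated constraint cannot be found without inspecting a constant fraction of the variables.

### 3.1 Labelled Graphs

**Definition 3.1** A *labelled graph* over a set $X$ of Boolean variables is a directed acyclic graph in which each vertex has a *label*, a subset of $X$. One *start* vertex has an empty label and no predecessors, and all other labels are nonempty. A vertex is *active* under an assignment if all variables in its label are 1. The constraint $c_v$ states that if $v$ is active then some successor of $v$ is active.

In particular, a vertex without successors must be inactive. The constraints are insoluble, and the DE detects this even after a substitution.

**Proposition 3.1** Replace each variable of $X$ by a Boolean function of a nonempty set of new variables. Let $vars(c_v)$ contain all new variables used by the labels of $v$ and its successors. The resulting CSP is dually refutable.

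**Proof:** We show, in reverse topological order, that AC deletes every tuple of $c_v$ that makes $v$ active. Such a tuple makes some successor $w$ active. The variables that determine this belong to both $c_v$ and $c_w$. So every agreeing tuple of $c_w$ makes $w$ active, and has already been deleted. The start vertex is always active, so its dual variable loses all its tuples. □

The rest of the section proves the following theorem. A *query* asks for the value of one variable of $X$.

**Theorem 3.1** There is a constant $K$ such that, for every sufficiently large power of two $N$, there is a labelled graph $G$ with these properties.

1. It has at most $KN$ variables, at most $KN\log N$ vertices, and out-degree at most $K$.
2. Each label has at most four variables, and the two ends of an edge have at most six together.
3. An adversary can answer any $N/4$ adaptive queries so that, initially and after each answer, each single constraint $c_v$ is satisfied by some assignment that agrees with the answers.

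The adversary will build a path of active vertices through a graph with $O(\log N)$ layers of size $\Theta(N)$. The path visits high layers rarely, so many of them can share one pool of variables. The low layers are visited at very different rates, and we divide them into bands that use separate pools. A permanent supply of $\Theta(N)$ variables for every band would be too costly, while a smaller supply could be destroyed by few queries. We therefore let the path choose the pools for the bands as it goes. A damaged pool is replaced, and the queries that damaged it pay for the replacement.

### 3.2 Stations and Links

A *station* is a set of vertices. A *link* from a station $S$ to a station $S'$ is a set of edges with two properties. Each vertex of $S$ has between 1 and 32 successors in $S'$. For every $B\subseteq S'$ with $|B|\le|S'|/2$, fewer than $|S|/8$ vertices of $S$ have all these successors in $B$.

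Links exist whenever $|S'|\le2|S|$. Indeed, if each vertex draws 32 successors independently and uniformly, the probability of failure is at most $2^{|S'|}2^{|S|}2^{-32|S|/8}<1$. We fix one link for each pair of sizes.

**Proposition 3.2** Let each of the stations $S_1,\dots,S_t$ be linked to the next. Suppose that at most $3/8$ of the vertices of each station are *dead* and the others are *live*. Then there is a path of live vertices from $S_1$ to $S_t$ through these stations.

**Proof:** Call a vertex stuck if no such path leads from it to $S_t$. At most half of $S_t$ is stuck. If at most half of $S_{i+1}$ is stuck, then at most a fraction $3/8+1/8$ of $S_i$ is stuck. By induction, some vertex of $S_1$ is not stuck. □

### 3.3 Pools

We now show how many layers can share the same variables. Fix $\alpha=2^{-1604}$.

**Definition 3.2** A *layout* is a directed acyclic graph whose vertices are partitioned into $m$ *layers* of $p$ vertices each, and whose layers are partitioned into stations, such that:

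- (L1) no path meets a layer twice;
- (L2) every station has at least $8m^2/\alpha$ vertices;
- (L3) at most $\alpha p/(16m^2)$ vertices are reachable from any one vertex.

A *pool* of size $p$ consists of $2p$ Boolean variables $a_z,b_z$, where $z\in\mathbb Z_p$. A *placement* of a layout numbers its layers $0,\dots,m-1$ and chooses for each layer a bijection $pos$ onto $\mathbb Z_p$. A vertex $v$ in layer $\sigma$ receives the *pair*
$$\{a_{pos(v)},\ b_{pos(v)+\sigma}\}.$$
Distinct vertices have distinct pairs, and pairs within a layer are disjoint. Two vertices are *close* if their positions are at cyclic distance less than $m$. The following is immediate.

> $(\ast)$ If the $a$-variable of $v$ and the $b$-variable of $w$ form the pair of some vertex, then $v$ and $w$ are close.

In particular, vertices that share a variable are close. Also, if no two vertices of a set are close, then the union of their pairs contains no further pair.

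Given a set $Z$ of variables, a vertex is *dead* if its pair meets $Z$. A station is *heavy* if more than a quarter of its vertices are dead.

**Proposition 3.3** Every layout has a placement and a set $Z_0$ of at most $\alpha p/4$ variables such that:

1. For every $Z$ with $|Z|\le\alpha p$, the heavy stations contain at most $p/100$ vertices in total.
2. If the pairs of the vertices of a path avoid $Z_0$, then no two of these vertices are close.

**Proof:** Choose the bijections independently and uniformly.

Fix $Z$ with $|Z|\le\alpha p$. In each layer at most $\alpha p$ positions give a dead vertex, so any $t$ given vertices are all dead with probability at most $\alpha^t$. Now fix a family of stations with $M>p/100$ vertices in total. They are all heavy with probability at most
$$2^M\alpha^{M/4}=2^{-400M}\le2^{-4p}.$$
There are at most $2^{2p}$ sets $Z$. By (L2) there are at most $p$ stations, and so at most $2^p$ families. Hence property 1 fails with probability at most $2^{-p}$.

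Next count the ordered pairs of distinct close vertices $(v,w)$ with $w$ reachable from $v$. Such vertices lie in different layers, so the expected count is at most
$$mp\cdot\frac{\alpha p}{16m^2}\cdot\frac{2m}{p}=\frac{\alpha p}{8}.$$
With probability at least $1/2$ the count is at most $\alpha p/4$. Choose a placement for which this bound and property 1 both hold, and let $Z_0$ contain the $a$-variable of $v$ for each counted $(v,w)$. □

From now on, each layout comes with a fixed placement and set $Z_0$ of this kind.

### 3.4 The Graph

Let $N=2^L$, where $L$ is sufficiently large, and put
$$s=2^{19}/\alpha,\qquad h=\lfloor\tfrac12\log L\rfloor,\qquad\Delta=2^h,\qquad\ell=\lceil\sqrt h\,\rceil.$$
Let $R$ be the least power of two with $R\ge h$.

**The skeleton.** Take a complete binary tree with $N$ leaves. Each subtree $I$ of height $j$ has two stations, $up(I)$ and $dn(I)$, with $s2^j$ vertices each. We say that they lie *above* the $2^j$ leaves of $I$. If $I$ has left child $J$ and right child $J'$, we add the links
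$$dn(I)\to dn(J),\quad dn(I)\to dn(J'),\quad up(J)\to dn(J'),\quad up(J)\to up(I),\quad up(J')\to up(I).$$
For each leaf $y$ we add all edges from $dn(y)$ to $up(y)$. Consider a left-to-right depth-first traversal that lists $dn(I)$ on entering $I$ and $up(I)$ on leaving it. All edges go forward in this list, so no path meets a station twice.

A *block* is a subtree of height $h$. Its *interior* consists of its stations of height less than $h$. All interiors are isomorphic. We divide the blocks into *groups* of $R$ consecutive blocks.

We now define three kinds of layouts. All of them satisfy (L1) and have out-degree at most 64.

**Global pools.** Divide the heights $h,\dots,L$ into at most 11 intervals. The first is $[h,8h)$, and the others have at most $\lceil L/10\rceil$ heights each. For each interval, the up-stations induce one layout and the down-stations another. The layers are the heights, and $p=sN$.

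For the first interval, (L2) holds because $s2^h\ge8(7h)^2/\alpha$. For the others it holds because $2^{8h}\ge L^2\ge m^2$. At most $64^{\lceil L/10\rceil}=O(N^{0.6})$ vertices are reachable from a vertex, which gives (L3). Each of these at most 22 layouts is placed in its own *global pool*.

**Shared pools.** For $0\le i<\ell$, *band* $i$ consists of the heights $j<h$ with $i^2\le j<(i+1)^2$. A *type* is a band together with a direction, up or down. For a type $t$ with band $i$, put $f_t=16(i+1)^2$. Let $H_t$ consist of $f_t$ disjoint copies, called *slots*, of the subgraph induced by the stations of type $t$ in an interior. A layer of $H_t$ is one height in one slot. Thus $p=s\Delta$ and $m\le32(i+1)^3$.

Every station of $H_t$ has at least $s2^{i^2}$ vertices. Since $(i+1)^6\le64\cdot2^{i^2}$ for all $i\ge0$, (L2) holds by the choice of $s$. At most $64^{2i+1}=2^{O(\sqrt h)}$ vertices are reachable from a vertex, which gives (L3).

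Each group owns $R$ *shared pools* of size $s\Delta$. They are not tied to any type in advance. An *allocation* for a block gives each type $t$ a slot of $H_t$ and a shared pool of the block's group, with distinct pools for distinct types. Through the placements of the layouts $H_t$, an allocation $\lambda$ gives each interior vertex $v$ a pair $pair_\lambda(v)$. The number of allocations for a block is
$$\Lambda\le(16\ell^2R)^{2\ell}=2^{O(\sqrt h\log h)}=\Delta^{o(1)}.$$

**Selectors.** Each block $I$ has a *selector*. This is a balanced binary tree of stations with $s\Delta$ vertices each, in which every station is linked to its children. It has one leaf station $key(I,\lambda)$ for each allocation $\lambda$, whose vertices are called *keys*. We treat each station as a layer. Then $m<2\Lambda$, and at most $64^{\lceil\log\Lambda\rceil+1}=\Delta^{o(1)}$ vertices are reachable from a vertex. So (L2) and (L3) hold. Each selector is placed in its own *private pool*.

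**The graph $G$.** We modify the skeleton at every block $I$.

1. Remove the interior, and link $dn(I)$ to the root station of the selector.
2. For every $\lambda$ and every key $u\in key(I,\lambda)$, add a copy of the interior with vertices $(u,v)$. The copy keeps its edges into $up(I)$.
3. Identify $key(I,\lambda)$ with $dn(I)$ by a fixed bijection. Add an edge from $u$ to $(u,v)$ whenever the skeleton has an edge from the vertex corresponding to $u$ to $v$.

A vertex outside the copies is labelled by its pair. The vertex $(u,v)$ is labelled by the pair of $u$ together with $pair_\lambda(v)$. We call the latter its *own pair*; for other vertices the own pair is the label. Finally we add a start vertex with one edge into the down-station of the whole tree. We specify that edge in Section 3.5. The graph is acyclic.

#### 3.4.1 Complexities

The global pools have at most $44sN$ variables. The shared pools have $2sN$ in total, as do the private pools. The out-degree is at most $s$.

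There are at most $2sN(L+1)$ skeleton vertices. Each of the $N/\Delta$ blocks adds $O(\Lambda\Delta^2h)=\Delta^{2+o(1)}$ vertices, which is $o(NL)$ in total because $\Delta\le\sqrt L$. So property 1 of Theorem 3.1 holds with $K=48s$. Property 2 holds because adjacent vertices of a copy share their key.

### 3.5 The Adversary

The adversary maintains a path $\pi$ in $G$. Its last vertex, the *head*, lies in the down-station of a leaf. The adversary scans the leaves from left to right, and chooses an allocation for each block that it reaches. A shared pool is *taken* for one type $t$ and keeps the layout $H_t$ from then on. Each of its slots is given to at most one block. Thus every vertex of $\pi$ after the start *occupies*, through its own pair, one vertex of a layout in one pool.

The adversary also maintains a growing set $Z$ of variables of three kinds:

- (i) the variables for which it has answered 0;
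- (ii) the set $Z_0$ of each global pool, each private pool and each taken shared pool;
- (iii) for each occupied vertex $v$ of a layout with $m$ layers, the variables $a_z$ of its pool with $z$ at cyclic distance less than $m$ from $pos(v)$.

Dead vertices and heavy stations refer to this $Z$. For the interior of a block they refer to the pairs given by its allocation. A shared pool is *clean* if it has at most $\alpha s\Delta/4$ variables of kind (i).

A leaf in block $I$ is *good* if $I$ has an allocation $\lambda$, no station above the leaf is heavy, and no selector station on the way to $key(I,\lambda)$, including that station, is heavy.

The *route* from a leaf $y'$ to a later leaf $y$ is a sequence of stations. It starts at $up(y')$, climbs to a child of their lowest common ancestor, crosses to the other child, and descends to $dn(y)$. If it passes $dn(I)$ for a block $I$, we insert after $dn(I)$ the selector stations leading to $key(I,\lambda)$, where $\lambda$ is the allocation of $I$. Consecutive stations of a route are linked. A path along the route is a path in $G$ once each interior vertex $v$ is read as $(u,v)$, where $u$ is the key through which its block was entered.

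The adversary is shown in Figure 1.

```
function Answer(x)
1:  if x occurs in a label of π then a ← 1
2:  else a ← 0 and add x to Z
3:  Move
4:  return a

function Move
5:  repeat
6:     y ← the next leaf
7:     if y is the first leaf of its block I then Allocate(I)
8:  until y is good
9:  extend π by live vertices along the route to y
10: add the new variables of kind (iii) to Z

function Allocate(I)
11: if the group of I is abandoned return
12: for each type t
13:    if t has no current pool in this group, or its current pool
       is not clean or has no unused slot
14:       if the group has no clean pool that was never taken
15:          abandon the group and return without an allocation
16:       take such a pool, make it current for t, add its Z0 to Z
17:    give I an unused slot of the current pool of t
```

Figure 1: The adversary.

One call of *Move* precedes all queries. Its route descends from the down-station of the whole tree. The edge from the start vertex leads to the first vertex chosen in this call, which does not depend on any query.

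The next three propositions show that the adversary works for $q\le N/4$ queries.

**Proposition 3.4** In every pool of size $p$, kinds (ii) and (iii) contribute at most $\alpha p/2$ variables. Whenever a leaf is examined, every global pool and every shared pool allocated to its block has at most $\alpha p$ variables in $Z$.

**Proof:** Kind (ii) contributes at most $\alpha p/4$. The path occupies at most one vertex in each station of the pool's layout. By (L2) there are at most $\alpha p/(8m)$ stations. Each occupied vertex contributes fewer than $2m$ variables, so kind (iii) contributes at most $\alpha p/4$.

In a global pool, kind (i) contributes at most $N\le\alpha p/2$. A shared pool was clean when the block was allocated. Every later query was preceded by a move ending at a different leaf of this block. So at most $\Delta\le\alpha p/4$ variables of kind (i) have been added since. □

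**Proposition 3.5** The loop in lines 5–8 always finds a good leaf.

**Proof:** A leaf can be rejected for three reasons, which we count in turn.

First, a station above it may be heavy. Fix a global or shared pool of size $p$, and consider the last rejection caused by one of its stations. Heavy stations stay heavy. By Propositions 3.4 and 3.3, all stations of this pool that caused a rejection contain at most $p/100$ vertices together. A station with $s2^j$ vertices lies above $2^j$ leaves, and each slot serves one block. So the pool accounts for at most $p/(100s)$ leaves. Summing over at most 22 global pools and $N/\Delta$ shared pools gives at most $23N/100$ leaves.

Second, a selector station of its block may be heavy. Then the private pool has more than $s\Delta/4$ variables in $Z$. By Proposition 3.4, at least $s\Delta/8\ge\Delta$ of them were answered 0. We charge the $\Delta$ leaves of the block to these queries.

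Third, its group may have been abandoned. At that moment each of the group's $R$ pools is not clean, or has had all its slots used, or is current for some type. There are at most $2\ell\le R/4$ current pools. The group has $R$ blocks, so the number of pools with all slots used is at most
$$\sum_t\frac{R}{f_t}\le2R\sum_{i\ge0}\frac1{16(i+1)^2}<\frac R4.$$
Hence at least $R/2$ pools are not clean. They contain at least $\alpha sR\Delta/8\ge R\Delta$ variables that were answered 0. We charge the $R\Delta$ leaves of the group to these queries.

The last two counts use disjoint sets of queries, so at most $23N/100+q$ leaves are rejected. At most $q+1$ leaves are accepted. For $q\le N/4$ the sum is less than $N$. □

**Proposition 3.6** From the time a good leaf is found until $\pi$ leaves it, each up-station above it has at most $3/8$ dead vertices. Line 9 can always be executed, and no two occupied vertices of a pool are ever close.

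**Proof:** A route climbs in at most one block and descends in at most one block. Each pool serves a single selector, or a single interval of heights in one direction. So the vertices that one move occupies in a pool form a path in its layout, and there are at most $m$ of them.

When a good leaf is found, the up-stations above it are not heavy. Before $\pi$ leaves the leaf there is one execution of line 10 and one query. Line 16 affects only new pools. The pool of such a station therefore gains at most $m(2m-1)+1\le2m^2$ variables in $Z$. Each kills at most one vertex of the station. By (L2) this is at most $1/8$ of the station, which proves the first claim.

The other stations on the next route are not heavy, because its target leaf is good. Proposition 3.2 gives a live path along the route. The head is adjacent to every vertex of the route's first station, so this path extends $\pi$. In the first move the start edge plays this role.

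The new vertices avoid the variables of kind (iii), so they are not close to earlier ones. They avoid $Z_0$, so by Proposition 3.3 they are not close to each other. □

**Proof of Theorem 3.1:** Only property 3 remains. After a move, let $\tau$ set to 1 exactly the variables in the labels of $\pi$. Variables answered 1 stay in these labels. Variables answered 0 are in $Z$ and never enter them. So $\tau$ agrees with all answers.

We claim that only the vertices of $\pi$ are active under $\tau$. By Proposition 3.6 and $(\ast)$, a layout vertex whose pair is set to 1 is occupied. This proves the claim outside the copies of the interiors. If $(u,v)$ is active, then so is its key $u$, and hence $u$ lies on $\pi$. Therefore $u$ belongs to the allocation $\lambda$ that the adversary chose for its block, and $pair_\lambda(v)$ is the pair of an occupied vertex. The slot of that vertex serves only this block, and $\pi$ contains only one key of the block. So $(u,v)$ lies on $\pi$.

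It follows that $\tau$ satisfies every constraint except that of the head. The head was live when it was chosen, so its own pair contains no variable answered 0 and no variable of an earlier vertex of $\pi$. Hence neither of its variables has been queried. Changing one of them to 0 satisfies the constraint of the head. □

## 4. Lower Bounds for the Hidden Variable Encoding

In this section we turn Theorem 3.1 into bounds on search. The first version keeps the arity small. The second gives almost the largest possible number of nodes.

### 4.1 Constraints of Arity Six

**Theorem 4.1** There is a constant $d_0$ such that, for all sufficiently large $n$, some dually refutable CSP $P$ with $n$ variables, domain size $d_0$ and $O(n\log n)$ constraints of arity at most six has $T(P)=2^{\Omega(n)}$.

**Proof:** Take $G$ for the largest power of two $N$ with $KN\le n$, and pad $X$ to $n$ variables. Give each variable the domain $\{0,\dots,K\}\times\{0,1\}$. The constraints ignore the second component, which serves only to turn depth into size. Below, "value" means the first component, and a vertex is active if all variables in its label have nonzero values.

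Let $a(v)$ be the $a$-variable of the own pair of $v$. The constraints are as follows.

- The successor of the start vertex is active.
- Each vertex without successors is inactive.
- For each vertex $v$ other than the start that has successors, list them as $w_1,\dots,w_K$, with repetitions if necessary. The constraint $c_{v,i}$, on the labels of $v$ and $w_i$, states that if $v$ is active and $a(v)=i$ then $w_i$ is active.

There are $O(n\log n)$ constraints, each of arity at most six.

As in Proposition 3.1, AC in the DE deletes, in reverse topological order, all tuples of the constraints of $v$ that make $v$ active. Such a tuple with $a(v)=i$ is deleted from $c_{v,i}$ because it makes $w_i$ active. The corresponding tuples of the other constraints of $v$ then lose their support in $c_{v,i}$. Finally the first constraint loses all its tuples.

We now define a guide. After each move of the adversary, we give each variable a set of values.

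- For a vertex $v$ of $\pi$ other than the start and the head, $a(v)$ gets the least index of the next vertex of $\pi$.
- For the head $v$, $a(v)$ gets all indices of live successors. By Proposition 3.6 there are at least two.
- The $b$-variables on $\pi$ get $\{1\}$.
- A variable off $\pi$ gets $\{0\}$ if it was answered 0, or if together with a variable on $\pi$ it forms the pair of a vertex of its pool's layout.
- All other variables get all values.

The second component of an unassigned variable is unrestricted. By $(\ast)$ and the definition of kind (iii), both variables in the own pair of a live vertex get all values. Since moves use only live vertices, the sets never grow.

We check that the sets are GAC. The first constraint, and those of the vertices of $\pi$ before the head, hold for all choices of values.

For the head $v$, consider $c_{v,i}$. If $i$ is in the set of $a(v)$, it is supported by making the live successor $w_i$ active. Every other value of every variable is supported by a tuple with $a(v)\ne i$.

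For a vertex off $\pi$, the proof of Theorem 3.1 shows that its label contains the pair of an unoccupied layout vertex. This is the pair of its key if that key is off $\pi$, and its own pair otherwise. At most one variable of this pair is on $\pi$. So either one of the two has the set $\{0\}$, or both have all values. In either case any single value extends to a tuple that leaves the vertex inactive.

When a variable is chosen, the guide passes the query to the adversary. After the resulting move the variable has a single value, which the guide offers with both second components. This is a guide of length $N/4$ whose offers have size 2. Proposition 2.1 gives $T(P)\ge2^{N/4-6}$. □

### 4.2 Almost Exhaustive Search

To bring the exponent close to $n$, we make each Boolean variable a function of a few linear forms. We need forms that remain nearly independent after most variables have been assigned.

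**Proposition 4.1** Let $r$ be a prime, $0<\gamma<1$ and $0<\varepsilon\le1/2$. There is $w=O(\gamma^{-1}\varepsilon^{-1}\log\varepsilon^{-1})$, independent of $r$, with the following property. For all sufficiently large $n$ and all integers $\mu\in[\varepsilon n/8,\varepsilon n/4]$, there is a $\mu\times n$ matrix over $\mathbb F_r$ of rank $\mu$, with at most $w$ nonzero entries per row, in which every set of at least $\varepsilon n/2$ columns has rank at least $(1-\gamma)\mu$.

**Proof:** Generate each row independently. Draw $w$ coordinates uniformly with repetition, give the drawn coordinates independent uniform values, and set the others to 0.

Fix a set $U$ of $\lceil\varepsilon n/2\rceil$ columns, and expose the rows restricted to $U$ one at a time. In the span of the earlier rows, some set of fewer than $\mu$ coordinates determines all the others. Let $F\subseteq U$ be the set of these other coordinates, so that $|F|\ge\varepsilon n/4$. If the new row draws $j$ distinct coordinates of $F$, it lies in the span with probability at most $2^{-j}$. For large $n$, each draw hits a new coordinate of $F$ with probability at least $\varepsilon/8$. So the row lies in the span with probability at most $(1-\varepsilon/16)^w$.

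The rank on $U$ is therefore below $(1-\gamma)\mu$ with probability at most $2^\mu\exp(-\varepsilon w\gamma\mu/16)$. There are $\exp(O(\mu\log\varepsilon^{-1}))$ sets $U$, so a value of $w$ of the stated order suffices for all of them.

Finally, keep a basis of the row space among the rows, and replace the other rows by unit vectors so that the rank becomes $\mu$. The row space only grows, so no set of columns loses rank. □

**Theorem 4.2** For every $0<\varepsilon\le1/2$ there is $k=O(\varepsilon^{-1}\log\varepsilon^{-1})$ with the following property. For every $d\ge2$ and all sufficiently large $n$, there is a dually refutable CSP with $n$ variables, domain size $d$ and $O(n\log n)$ constraints of arity at most $k$, for which every search tree of MHAC has at least $d^{(1-\varepsilon)n}$ leaves.

**Proof:** Let $r$ be a prime divisor of $d$. Choose a power of two $N$ with $\mu=3KN\in[\varepsilon n/8,\varepsilon n/4]$. Take $G$ from Theorem 3.1, and pad $X$ to $KN$ variables. Take a matrix $M$ from Proposition 4.1 with $\gamma=1/(12K)$, so that $\gamma\mu=N/4$.

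The new variables are $y_1,\dots,y_n\in\mathbb Z_d$. Split the entries of $My\bmod r$ into triples, one for each $x\in X$. Replace $x$ by the function that is 1 exactly when at least two entries of its triple are nonzero. Setting any two entries to $\beta\in\{0,1\}$ forces $x=\beta$. By Proposition 3.1 the resulting CSP is dually refutable. Its arity is at most $k=12(K+1)w$.

We define a guide of length $t=\lfloor(1-\varepsilon/2)n\rfloor$. It keeps a set $Q\subseteq X$ of variables that it has queried from the adversary. For each $x\in Q$, two entries of the triple are *fixed* to the answer. Let $\mathcal A$ be the set of all $y$ that agree with the assignments so far and have these fixed entries. Modulo $r$ it is an affine space. We maintain the following invariant.

> (I) On $\mathcal A$, the entries of the triples outside $Q$ jointly take all possible values.

Initially this holds because $M$ has rank $\mu$. The guide uses the sets $A(y_j)=\{y_j:y\in\mathcal A\}$, and offers the whole set.

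*Restoring the invariant.* An assignment adds at most one linear equation. So the entries outside $Q$ afterwards range over the whole space or over an affine hyperplane. In the second case, choose an entry with a nonzero coefficient in the equation of the hyperplane. Query the variable $x$ to which it belongs, fix the other two entries of its triple to the answer, and add $x$ to $Q$. On the hyperplane, all entries except the chosen one can be set arbitrarily. So $\mathcal A$ stays nonempty and (I) holds again.

*The number of queries.* Let $W$ be the space of row vectors $u$ such that $uM$ vanishes on all unassigned coordinates. At least $\varepsilon n/2$ coordinates are unassigned, so $\dim W\le\gamma\mu=N/4$.

Suppose that an assignment causes a query. Then some nonzero $u$, supported outside the triples of $Q$, has just made $uMy$ constant on $\mathcal A$. Hence $u+u'\in W$ for some $u'$ supported on previously fixed entries. This vector was not in $W$ before the assignment, since that would contradict (I). So each query increases $\dim W$, and there are at most $N/4$ queries.

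*The sets are GAC.* Fix a constraint $c_v$ and a value $a\in A(y_j)$. By Theorem 3.1, some Boolean assignment $\beta$ agrees with the answers and satisfies $c_v$. On $\{y\in\mathcal A:y_j=a\}$, the entries outside $Q$ range over the whole space or a hyperplane. So we can give all of them, with at most one exception, the value $\beta(x)$ of their variable $x$. This gives $y\in\mathcal A$ with $y_j=a$ that induces $\beta$. It is the required support.

*The offers.* An offer has size $d$ unless $y_j\bmod r$ is already constant on $\mathcal A$. Consider the span of the linear forms given by the assigned coordinates and the fixed entries. Its dimension is at least the number of assigned variables. It grows by 1 at an offer of size $d$, by 0 at any other offer, and by at most 2 at a query. So all but at most $N/2$ of the first $t-k$ offers have size $d$. Since $N\le\varepsilon n/12$, we have $t-k-N/2\ge(1-\varepsilon)n$ for large $n$. Proposition 2.1 completes the proof. □

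The *width* of a resolution refutation is the size of its largest clause. Its *depth* is the length of its longest derivation path.

**Corollary 4.1** For every fixed $0<\varepsilon\le1/2$ there is $k=O(\varepsilon^{-1}\log\varepsilon^{-1})$ with the following property. For all sufficiently large $n$, some $k$-CNF formula in $n$ variables has a resolution refutation of width $k$ and length $O(n\log n)$, while every tree-like refutation has at least $2^{(1-\varepsilon)n}$ leaves and every refutation has depth at least $(1-\varepsilon)n$.

**Proof:** Take $d=2$, and write one clause for each forbidden tuple. In reverse topological order, derive the clauses that exclude the assignments making $v$ active. They follow from $c_v$ and the corresponding clauses of the successors, all of which use only $vars(c_v)$. So each vertex needs a constant number of steps of width at most $k$. At the start vertex we obtain the empty clause.

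A tree-like refutation gives a backtracking tree with no more leaves, and MGAC can follow the same ordering. A refutation of depth $\delta$ unfolds into a tree with at most $2^\delta$ leaves. Both bounds now follow from Theorem 4.2. □

## 5. Upper Bounds for the Hidden Variable Encoding

In this section we show that fewer constraints cannot give the same gap, and that a different branching rule removes it.

### 5.1 The Number of Constraints

We use the two-person pebble game on a directed acyclic graph. Initially one vertex is pebbled and challenged. In each round the Pebbler pebbles further vertices, and the Challenger either keeps the challenge or moves it to a newly pebbled vertex. The Pebbler wins when all immediate predecessors of the challenged vertex are pebbled. Dymond and Tompa (1985) proved that, on graphs with $m$ vertices and bounded in-degree, the Pebbler can win with $O(m/\log m)$ pebbles.

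**Theorem 5.1** There is a constant $k_0$ such that the following holds if $k\ge6$ and $d\ge d_0$ are fixed, or if $k\ge k_0$ and $d\ge2$ are fixed. Among dually refutable CSPs with at most $n$ variables, at most $e$ constraints, arity at most $k$ and domain size at most $d$, the maximum of $T(P)$ is
$$2^{\Theta(\min\{n,\ e/\log e\})}$$
for all sufficiently large $n$ and $e$.

**Proof:** For the lower bound, apply Theorem 4.1, or Theorem 4.2 with $\varepsilon=1/2$, with a number of variables equal to a small constant times $\min\{n,e/\log e\}$.

The upper bound $2^{O(n)}$ is trivial. For the other, form a graph on the tuples that AC deletes in the DE until a domain is empty. If a tuple $\tau$ is deleted for lack of support in $c'$, its predecessors are the allowed tuples of $c'$ that agree with it. These were all deleted earlier. The graph is acyclic, with at most $ed^k$ vertices and in-degree at most $d^k$.

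Backtracking first assigns the variables of the constraint whose dual domain became empty. If that constraint is not violated, the resulting tuple is a vertex, which we challenge. We then follow the Pebbler's strategy. To pebble a tuple, we assign the variables of its constraint. We keep the challenge on the earliest deleted pebbled tuple that agrees with the assignment, which is a legal strategy for the Challenger.

When the Pebbler wins, we assign the variables of the constraint $c'$ that caused the deletion of the challenged tuple. If the resulting tuple were allowed, it would be a pebbled predecessor that agrees with the assignment and was deleted earlier. So $c'$ is violated. Every branch thus has length $O(e/\log e)$, and MGAC can follow the same ordering. □

### 5.2 Two-Way Branching on Dual Variables

Under *two-way branching*, a node may branch into $v_c=\tau$ and $v_c\ne\tau$, and the second child may go on to select a different variable.

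**Proposition 5.1** Maintaining AC in the HVE with two-way branching on dual variables refutes every dually refutable CSP in at most $2ed^k+1$ nodes, for suitable branching choices.

**Proof:** Take the deletions of AC in the DE in order, skipping tuples that are already gone. Suppose that $\tau$ is deleted from $c$ for lack of support in $c'$, and branch on $v_c=\tau$. In the first child, AC assigns $vars(c)$ and empties the domain of $v_{c'}$. The second child performs the deletion. After the last deletion a domain is empty. □

### 5.3 Discussion

On the problems of Theorem 4.2 the double encoding needs no search. The HVE needs $O(n\log n)$ nodes with two-way branching on dual variables, and at least $d^{(1-\varepsilon)n}$ nodes with one branch per value.

For $d=2$ the arity in Theorem 4.2 is optimal up to the factor $\log\varepsilon^{-1}$. Every unsatisfiable $k$-CNF formula has a tree-like refutation of size $2^{(1-\Omega(1/k))n}$ (Bonacina & Talebanfard, 2016), so $k=\Omega(1/\varepsilon)$ is necessary.

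These are worst-case existence results. Our constants are very large, and the results make no prediction about problems of practical size. The lower bounds do not extend to unrestricted nogood learning, since the problems have short resolution refutations.

## 6. Related Work

Stergiou and Walsh (1999) compared the strength of AC in the encodings. Bacchus et al. (2002) and Samaras and Stergiou (2005) compared the search algorithms. Theorems 4.1, 4.2 and 5.1 give the order of the gap that Proposition 5.2 of the latter paper addresses.

Labelled graphs with one variable per vertex give the pebbling formulas. Using the graphs of Paul, Tarjan, and Celoni (1977), Ben-Sasson et al. (2004) separated constant width from tree-like size $2^{\Omega(n/\log n)}$, and Urquhart (2011) separated it from depth $\Omega(n/\log n)$. Hwang and Mitchell (2005) used related instances to compare branching schemes for CSPs. The logarithmic loss goes back to Hopcroft, Paul, and Valiant (1977). The upper bound in Theorem 5.1 is a routine use of the two-person version of their theorem. Proposition 5.1 is analogous to the simulation of narrow proofs by tree-like resolution over conjunctions (Esteban, Galesi, & Messner, 2004).

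Reducing the number of variables by substitution is the hardness condensation of Razborov (2016). Li and Zhong (2026) use parity substitutions to obtain polynomial-size formulas with polynomial-size resolution refutations for which refutations of linear depth have size $2^{\Omega(n)}$, even in resolution over parities. A polynomial bound on size is weaker than the constant bound on width that a fixed level of consistency requires. Almost exhaustive lower bounds for tree-like resolution, without accompanying narrow refutations, were proved by Pudlák and Impagliazzo (2000) and by Bonacina and Talebanfard (2016).

Several of our tools are known. The skeleton follows the recursive use of expanding graphs in pebbling, and Proposition 3.2 is the fault propagation argument used for multibutterflies (Leighton & Maggs, 1992). The treatment of triples in Theorem 4.2 is the stifling argument of Chattopadhyay, Mande, Sanyal, and Sherif (2023); see also Beame and Koroth (2023). The rank estimate in Proposition 4.1 follows Odlyzko (1988). The new ingredient is Theorem 3.1, and in particular the allocation of pools by the path itself.

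## 7. Conclusion

We have determined, for sufficiently large fixed arity, how much backtracking search arc consistency in the dual encoding can replace. The answer is $2^{\Theta(\min\{n,e/\log e\})}$ nodes. Arity six already attains it over a large fixed domain, and larger constant arities bring the saving arbitrarily close, in the exponent, to exhaustive search. In proof complexity terms, constant resolution width does not imply sublinear depth.

We do not know whether arity three, four or five allows a gap of $2^{\Omega(n)}$. We also do not know whether the allocation method can separate constant width from linear clause space.

## References

Bacchus, F., Chen, X., van Beek, P., & Walsh, T. (2002). Binary vs. non-binary constraints. *Artificial Intelligence, 140*.

Beame, P., & Koroth, S. (2023). On disperser/lifting properties of the index and inner-product functions. In *Proceedings of ITCS*.

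Ben-Sasson, E., Impagliazzo, R., & Wigderson, A. (2004). Near optimal separation of tree-like and general resolution. *Combinatorica, 24*.

Bonacina, I., & Talebanfard, N. (2016). Improving resolution width lower bounds for k-CNFs with applications to the Strong Exponential Time Hypothesis. *Information Processing Letters, 116*.

Chattopadhyay, A., Mande, N. S., Sanyal, S., & Sherif, S. (2023). Lifting to parity decision trees via stifling. In *Proceedings of ITCS*. arXiv:2211.17214.

Dechter, R., & Pearl, J. (1989). Tree clustering for constraint networks. *Artificial Intelligence, 38*.

Dymond, P. W., & Tompa, M. (1985). Speedups of deterministic machines by synchronous parallel machines. *Journal of Computer and System Sciences, 30*.

Esteban, J. L., Galesi, N., & Messner, J. (2004). On the complexity of resolution with bounded conjunctions. *Theoretical Computer Science, 321*.

Hopcroft, J., Paul, W., & Valiant, L. (1977). On time versus space. *Journal of the ACM, 24*.

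Hwang, J., & Mitchell, D. G. (2005). 2-way vs. d-way branching for CSP. In *Proceedings of CP*.

Leighton, F. T., & Maggs, B. M. (1992). Fast algorithms for routing around faults in multibutterflies and randomly-wired splitter networks. *IEEE Transactions on Computers, 41*.

Li, X., & Zhong, Y. (2026). Non-malleable affine extractors with small error and complexity lower bounds. arXiv:2610.02407.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of ±1 vectors. *Journal of Combinatorial Theory, Series A, 47*.

Paul, W. J., Tarjan, R. E., & Celoni, J. R. (1977). Space bounds for a game on graphs. *Mathematical Systems Theory, 10*.

Pudlák, P., & Impagliazzo, R. (2000). A lower bound for DLL algorithms for k-SAT. In *Proceedings of SODA*.

Razborov, A. (2016). A new kind of tradeoffs in propositional proof complexity. *Journal of the ACM, 63*.

Rossi, F., Petrie, C., & Dhar, V. (1990). On the equivalence of constraint satisfaction problems. In *Proceedings of ECAI*.

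Samaras, N., & Stergiou, K. (2005). Binary encodings of non-binary constraint satisfaction problems: Algorithms and experimental results. *Journal of Artificial Intelligence Research, 24*.

Stergiou, K., & Walsh, T. (1999). Encodings of non-binary constraint satisfaction problems. In *Proceedings of AAAI*.

Urquhart, A. (2011). The depth of resolution proofs. *Studia Logica, 99*.
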